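# ON THE APPROXIMATION OF $n$-CYCLICALLY MONOTONE OPERATORS BY SUBDIFFERENTIAL MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Rockafellar's characterization of subdifferentials requires the cyclic inequalities of every order. It is shown here what follows from a single order $n\geq 3$. A maximal monotone, $n$-cyclically monotone operator on a Banach space satisfies Fenchel's equality, for some lower semicontinuous convex function, up to a relative error $(8+o(1))/n^2$ measured from any prescribed point of its graph. The function is unique up to an additive constant and a dilation of ratio $1+O(1/n)$. The coefficient $8$ is best possible in every infinite-dimensional Banach space, so that plane rotations are not the extreme case. Without maximal monotonicity, the optimal error in such spaces is exactly $1/(n-2)$.**

Throughout, $E$ is a real Banach space with dual $E^*$, and $T:E\to E^*$ is a multivalued mapping with graph $G(T)$. Points of $E\times E^*$ are written $z=(x,x^*)$, with norm $\|z\|=(\|x\|^2+\|x^*\|^2)^{1/2}$. We set $q(z)=\langle x,x^*\rangle$ and
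$$\Gamma(z_1,\dots,z_n)=\sum_{i=1}^n\langle x_{i+1}-x_i,x_i^*\rangle,\qquad x_{n+1}=x_1 .$$
One calls $T$ *$n$-cyclically monotone* if $\Gamma(z_1,\dots,z_n)\le0$ for all $z_1,\dots,z_n\in G(T)$. Repetitions are allowed, so shorter cycles are included. The case $n=2$ is ordinary monotonicity.

Let $f$ be a lower semicontinuous proper convex function on $E$, with conjugate $f^*$ and subdifferential $\partial f$. The quantity $f(x)+f^*(x^*)-\langle x,x^*\rangle$ is nonnegative, and it vanishes exactly on $G(\partial f)$. Given $z_0\in G(T)$ and $\lambda\ge1$, we call $f$ a *$\lambda$-potential of $T$ at $z_0$* if
$$f(x)+f^*(x^*)-\langle x,x^*\rangle\le(\lambda-1)\langle x-x_0,x^*-x_0^*\rangle,\qquad\forall (x,x^*)\in G(T).\tag{1.1}$$
This forces $x_0^*\in\partial f(x_0)$. For $\lambda=1$ it says that $G(T)\subset G(\partial f)$.

By Rockafellar's theorems [13], the subdifferentials are exactly the maximal monotone operators that are $n$-cyclically monotone for *every* $n$, and such an operator determines its function up to a constant. We extend both the existence and the uniqueness of the function to a single $n$. Put
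$$k_n=\Big\lfloor\frac{(n+1)^2}{8}\Big\rfloor,\qquad \lambda_n=\frac{k_n}{k_n-1}=1+\frac8{n^2}+O(n^{-3}).$$

THEOREM A. *Let $n\ge3$. If $T$ is maximal monotone and $n$-cyclically monotone, then $T$ has a $\lambda_n$-potential at every point of its graph.*

THEOREM B. *Let $T$ be maximal monotone, let $f$ and $g$ be $\lambda$-potentials of $T$ at $z_0$, and set $\Lambda=\lambda+\sqrt{\lambda^2-1}$. Write $f_0(x)=f(x_0+x)-f(x_0)-\langle x,x_0^*\rangle$, and define $g_0$ likewise. Then*
$$f_0(x)\le g_0(\Lambda x)\quad\text{and}\quad g_0(x)\le f_0(\Lambda x),\qquad\forall x\in E .$$
*For each $\lambda$, the ratio $\Lambda$ is the smallest possible, already for $E=\mathbb R$.*

For $\lambda=\lambda_n$ one has $\Lambda=1+4/n+O(n^{-2})$.

COROLLARY. *Let $f$ be a potential furnished by Theorem A at $z_0$, and let $\rho_n=\sqrt{\lambda_n-1}\sim2\sqrt2/n$. Then*
$$\operatorname{dist}(z,G(\partial f))\le\rho_n\|z-z_0\|,\qquad\forall z\in G(T).$$
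*If $E$ is reflexive and $n\ge4$, then also*
$$\operatorname{dist}(w,G(T))\le\frac{\rho_n}{1-\rho_n}\|w-z_0\|,\qquad\forall w\in G(\partial f).$$

THEOREM C. (a) *For every $\varepsilon>0$ there is an $n_0$ with the following property. If $n\ge n_0$ and $n^3\le\dim E\le\infty$, there exist a maximal monotone, $n$-cyclically monotone operator $T:E\to E^*$ and a point of $G(T)$ at which $T$ has no $\lambda$-potential with $\lambda\le1+(8-\varepsilon)/n^2$.*

(b) *For $n\ge3$, every $n$-cyclically monotone operator has a $\lambda$-potential at each point of its graph with $\lambda=1+1/(n-2)$. If $\dim E>n$, this constant cannot be lowered, even among operators that are maximal within the $n$-cyclically monotone class.*

The existence of $f$ in [13, Theorem B] is the limiting case $n\to\infty$ (by Proposition 1 below), and its uniqueness is the case $\lambda=1$ of Theorem B. The maximal monotonicity of $\partial f$ is not reproved here. Maximal monotonicity enters instead as the hypothesis that improves the error from order $1/n$ to order $1/n^2$.

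Cyclic monotonicity of finite order was studied by Asplund [2], who characterized the linear case by the numerical range; in particular, the plane rotation through $\pi/n$ is $n$-cyclically monotone. The case $n=3$ of Theorem A is a restatement of the trimonotonicity inequality used by Brézis and Haraux [6]. Bartz, Bauschke, Borwein, Reich and Wang [4] introduced Fitzpatrick functions of order $n$ and proved that, for a subdifferential, these converge to $f(x)+f^*(x^*)$. Bauschke and Wang [5] showed that a maximal $3$-cyclically monotone operator need not be maximal monotone. Galichon and Ghoussoub [10] represent $n$-cyclically monotone vector fields in $\mathbb R^d$ exactly, but by Hamiltonians of two or more vector variables rather than by one convex function. See [8] for a survey. Stability results for the uniqueness statement are given in [3] and [16]; they compare operators already known to be subdifferentials. We know of no earlier publication that produces a convex potential with the sharp error from one finite order of cyclic monotonicity.

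**2. Preliminary results.** Replacing $G(T)$ by $G(T)-z_0$ and $f$ by $f_0$ changes neither $\Gamma$ nor the two sides of (1.1). In §§2 and 3 we therefore take $z_0=0$ and $f(0)=0$. Then $f\ge0$ and $f^*\ge0$, and (1.1) reads
$$f(x)+f^*(x^*)\le\lambda q(z),\qquad\forall z\in G(T).\tag{2.1}$$

The first proposition is Rockafellar's construction [12] with a factor $\lambda$ inserted.

PROPOSITION 1. *Let $0\in G(T)$ and $\lambda\ge1$. Then $T$ has a $\lambda$-potential at $0$ if and only if*
$$\Gamma(z_1,\dots,z_N)\le(\lambda-1)\sum_{i=1}^Nq(z_i)\tag{2.2}$$
*for all $N$ and all $z_1,\dots,z_N\in G(T)$.*

*Proof.* Inequality (2.2) says that $\sum\langle x_{i+1},x_i^*\rangle\le\lambda\sum q(z_i)$. This follows from (2.1), because $\langle x_{i+1},x_i^*\rangle\le f(x_{i+1})+f^*(x_i^*)$.

Conversely, assume (2.2) and define
$$f(y)=\sup\Big\{\langle y,x_m^*\rangle+\sum_{i=1}^{m-1}\langle x_{i+1},x_i^*\rangle-\lambda\sum_{i=1}^mq(z_i)\Big\},$$
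the supremum being over all $m\ge1$ and $z_1,\dots,z_m\in G(T)$. This function is convex and lower semicontinuous. The choice $m=1$, $z_1=0$ gives $f\ge0$, and (2.2) for the cycle $0,z_1,\dots,z_m$ gives $f(0)\le0$. Appending a point $z\in G(T)$ to an arbitrary sequence gives
$$f(y)\ge f(x)+\langle y,x^*\rangle-\lambda q(z),\qquad\forall y\in E .$$
Hence $f(x)$ is finite and (2.1) holds.

For a maximal monotone $T$ we shall use the following familiar fact, which is the inequality satisfied by Fitzpatrick's function [9]:
$$\text{for every }w\in E\times E^*\text{ there is an }m\in G(T)\text{ with }q(m-w)\le0.\tag{2.3}$$
If $w\in G(T)$, take $m=w$. Otherwise (2.3) expresses the fact that $w$ cannot be adjoined to the graph.

PROPOSITION 2. *Let $T$ be maximal monotone with $0\in G(T)$. Let $p$ be any point of $E\times E^*$, and let $b$ be a positive integer. Then there exist $m_1,\dots,m_{b-1}\in G(T)$ such that, with $m_0=0$ and $m_b=p$,*
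$$\sum_{j=1}^bq(m_j-m_{j-1})\le\frac{q(p)}b .$$

*Proof.* The case $b=1$ is trivial. Since $q$ is a quadratic form,
$$q(p-m)+\frac{q(m)}b=\frac{q(p)}{b+1}+\frac{b+1}b\,q\Big(m-\frac b{b+1}\,p\Big).$$
By (2.3), choose $m\in G(T)$ for which the last term is nonpositive. Applying the assertion for $b$ to the point $m$, we obtain the assertion for $b+1$ and the point $p$.

**3. Proofs of Theorems A and B.** For $w=(y,y^*)$ and $w'=(y',y'^*)$, put $c(w,w')=\langle y'-y,y^*\rangle$. Note that
$$c(w,w')+c(w',w)=-q(w-w').\tag{3.1}$$

*Proof of Theorem* A. Let $b$ be an integer nearest to $(n+1)/4$, and let $a=n+1-2b$. Then $a,b\ge1$ and
$$ab=\frac{(n+1)^2-(n+1-4b)^2}8=k_n\ge2 .$$

Let $z_1,\dots,z_N\in G(T)$, with indices read modulo $N$. Set
$$p_i=(x_{i+1},x_i^*),\qquad\gamma_i=c(z_i,z_{i+1})=q(p_i)-q(z_i).$$
The point $p_i$ need not lie in $G(T)$. Choose a chain $0=m_0^i,\dots,m_b^i=p_i$ as in Proposition 2, and put
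$$U_i=\sum_{j=1}^bc(m^i_{j-1},m^i_j),\qquad V_i=\sum_{j=1}^bc(m^i_j,m^i_{j-1}).$$
By (3.1),
$$U_i+V_i\ge-q(p_i)/b.\tag{3.2}$$
Since $p_i$ shares its first component with $z_{i+1}$ and its second with $z_i$, we have, for every $w$,
$$c(w,z_{i+1})=c(w,p_i),\qquad c(z_i,w)=\gamma_i+c(p_i,w).\tag{3.3}$$

Now consider the cycle
$$0,\ m^i_1,\dots,m^i_{b-1},\ z_{i+1},\dots,z_{i+a},\ m^{i+a}_{b-1},\dots,m^{i+a}_1 .$$
It consists of $a+2b-1=n$ points of $G(T)$. By (3.3), its cyclic inequality is
$$U_i+\gamma_{i+1}+\dots+\gamma_{i+a}+V_{i+a}\le0 .$$
Summing over $i$ and using (3.2), we get
$$ab\sum_i\gamma_i\le\sum_iq(p_i)=\sum_i\gamma_i+\sum_iq(z_i).$$
Thus
$$\Gamma(z_1,\dots,z_N)\le\frac1{ab-1}\sum_iq(z_i).\tag{3.4}$$
This is (2.2) with $\lambda=\lambda_n$, and Proposition 1 completes the proof.

*Proof of Theorem* B. We may assume $z_0=0$, $f=f_0$ and $g=g_0$. Consider the assertion
$$f(x)+g^*(x^*)\le\mu\,q(z),\qquad\forall z\in G(T).\tag{3.5}$$
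It holds for $\mu=2\lambda$ by (2.1), since $f^*$ and $g$ are nonnegative.

Suppose it holds for some $\mu>0$. For $z$ and $m=(y,y^*)$ in $G(T)$, inequality (2.1) and Fenchel's inequality give
$$f(x)\le\lambda q(z)-\langle y,x^*\rangle+f(y),\qquad g^*(x^*)\le\lambda q(z)-\langle x,y^*\rangle+g^*(y^*).$$
Adding these, and applying (3.5) at $m$, we find
$$f(x)+g^*(x^*)\le(2\lambda-1/\mu)\,q(z)+\mu\,q(m-z/\mu).$$
By (2.3), the last term can be made nonpositive. So (3.5) holds with $2\lambda-1/\mu$ in place of $\mu$. Starting from $2\lambda$, this iteration decreases to the larger root $\Lambda$ of $\mu+1/\mu=2\lambda$. Therefore (3.5) holds for $\mu=\Lambda$.

Let $w=(u,u^*)$ be arbitrary, and choose $z\in G(T)$ with $q(z-w/\Lambda)\le0$. Then
$$\begin{aligned}\langle u/\Lambda,u^*\rangle&\le\langle x,u^*\rangle+\langle u,x^*\rangle-\Lambda q(z)\\&\le\langle x,u^*\rangle-f(x)+\langle u,x^*\rangle-g^*(x^*)\le f^*(u^*)+g(u).\end{aligned}$$
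Taking the supremum over $u^*\in\operatorname{dom}f^*$ yields $f(u/\Lambda)\le g(u)$. The other inequality follows by symmetry.

Finally, let $T$ be the identity on $\mathbb R$. The functions $f(x)=\Lambda x^2/2$ and $g(x)=x^2/(2\Lambda)$ are $\lambda$-potentials at $0$, and $f(x)=g(\Lambda x)$. Hence no smaller ratio will do.

*Proof of the Corollary.* For $z\in G(T)$, the left side of (1.1) is at most $\rho_n^2\|z\|^2/2$. By the Brøndsted–Rockafellar lemma [7], if $f(x)+f^*(x^*)-q(z)\le\varepsilon^2$, then some point of $G(\partial f)$ is within $\varepsilon$ of $z$ in each component. This gives the first estimate.

Now let $E$ be reflexive and $w\in G(\partial f)$. Since $T$ is maximal monotone, there is a $z\in G(T)$ with $\frac12\|z-w\|^2+q(z-w)=0$ [15, Theorem 10.6]. Fenchel's inequality, together with the equality at $w$, gives
$$-q(z-w)\le f(x)+f^*(x^*)-q(z)\le\rho_n^2\|z\|^2/2 .$$
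Hence $\|z-w\|\le\rho_n(\|w\|+\|z-w\|)$. Since $\rho_n<1$ for $n\ge4$, the second estimate follows.

**4. Proof of Theorem C.** The examples may be built in $\mathbb R^N$ with $N\le\dim E$. Indeed, write $E=\mathbb R^N\oplus F$ with $F$ closed, and pass from $T$ to $(x,y)\mapsto T(x)\times\{0\}$. This preserves $n$-cyclic monotonicity, maximal monotonicity, and any violation of (2.2).

We write $e_1,\dots,e_N$ for the standard basis and $N_K$ for the normal cone operator of a closed convex set $K$. We also use the sum theorem [14]: in finite dimensions, the sum of two maximal monotone operators, one of them everywhere defined, is maximal monotone.

*Proof of part* (b). Take $b=1$ and $a=n-1$ in the proof of Theorem A. Maximality is then not used, and (3.4) gives the stated $\lambda=(n-1)/(n-2)$.

For the example, let $N=n+1$ and read indices modulo $N$. Let the graph consist of $0$ and the points
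$$z_i=\Big(e_i,\ e_i+\lambda e_{i+1}-\sum_{k\ne i,i+1}e_k\Big).$$
A cycle with repetitions splits into shorter cycles, so it is enough to check cycles of $r$ distinct points with $2\le r\le n$. If the cycle contains $0$, then $\Gamma\le\lambda(r-2)-(r-1)\le0$. If it does not, at least one step fails to be of the form $z_i\to z_{i+1}$, and $\Gamma\le\lambda(r-1)-1-r\le0$.

On the other hand, $\Gamma(z_1,\dots,z_N)=(\lambda-1)\sum q(z_i)>0$. By Proposition 1, no smaller $\lambda$ is possible at $0$. The same is then true of any maximal $n$-cyclically monotone extension, and such an extension exists by Zorn's lemma.

For part (a) we need an operator in the plane whose cyclic sums are controlled by winding numbers. Let $\tau$ be the triangle with vertices $a_0=(0,0)$, $a_1=(1,0)$, $a_2=(0,1)$, with indices read modulo $3$.

PROPOSITION 3. *Let $\sigma_0,\sigma_1$ be bounded probability densities with compact support in the interior of $\tau$. There is a constant $C_1$ such that, for each $n\ge3$, some everywhere defined maximal monotone operator $A:\mathbb R^2\to\mathbb R^2$ has the following properties.*

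(i) *Let $(y_j,y_j^*)\in G(A)$ and $y_j\in\tau$ for $j=1,\dots,n$, and let $\nu$ be the winding number function of the closed polygon $\gamma$ with vertices $y_1,\dots,y_n$. Then*
$$\sum_j\langle y_{j+1}-y_j,y_j^*\rangle\le\int\nu\,\sigma_l,\qquad l=0,1 .$$

(ii) *There are vectors $d_k\in A(a_k)\cap A(a_{k+1})$, $k=0,1,2$, with $|d_k|\le C_1n$ and $\sum_k\langle a_{k+1}-a_k,d_k\rangle=1$.*

*Proof.* Let
$$c_0=\tfrac17(1,2),\qquad c_1=\tfrac17(4,1),\qquad c_2=\tfrac17(2,4).$$
Then $c_k$ is the midpoint of $[a_k,c_{k-1}]$. The triangle $\tau$ is tiled by $\Delta=\operatorname{conv}\{c_0,c_1,c_2\}$, which has area $1/14$, and the three triangles $\tau_k=\operatorname{conv}\{a_k,a_{k+1},c_k\}$.

Put $S(u,v)=7(-v,u)$ and $B=(S^{-1}+N_{S\Delta})^{-1}$. Explicitly,
$$B(y)=\{Sc\mid c\in\Delta,\ \langle y-c,S(c'-c)\rangle\le0\ \ \forall c'\in\Delta\}.$$
This operator is maximal monotone with bounded range, and so it is everywhere defined. Clearly $Sy\in B(y)$ for $y\in\Delta$. Also $Sc_k\in B(y)$ for $y\in\tau_k$. For $k=0$, this is checked at the vertices of $\tau_0$ using $S(c_1-c_0)=(1,3)$ and $S(c_2-c_0)=(-2,1)$. The other cases follow from the affine map, of determinant $1$, that permutes the $a_k$ and the $c_k$ cyclically.

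Let $\omega$ be the vector field equal to $Sy$ on $\Delta$ and to $Sc_k$ on $\tau_k$. Along a line separating two of the four tiles, both values of $\omega$ are images under $S$ of points of that line. Since $S$ is skew, their tangential components agree. Green's formula may thus be applied tile by tile, first to a triangle and then, by addition, to any closed polygon in $\tau$. The curl of $\omega$ is the probability density $\sigma=14\cdot1_\Delta$. By the monotonicity of $B$ along each side of $\gamma$, for any $b_j\in B(y_j)$,
$$\sum_j\langle y_{j+1}-y_j,b_j\rangle\le\oint_\gamma\omega=\int\nu\,\sigma.\tag{4.1}$$

Choose $\epsilon>0$ so small that the open triangle
$$V=\{u>2\epsilon,\ v>2\epsilon,\ u+v<1-2\epsilon\}$$
contains $\Delta$ and the supports of $\sigma_0$ and $\sigma_1$. Let $\ell$ be the length of the part of $\gamma$ in $V$, counted with multiplicity. The total variation of $\nu$ in $V$ is at most $\ell$. The Sobolev–Poincaré inequality for functions of bounded variation in the plane [1, §3.4] therefore bounds the $L^2(V)$ distance from $\nu$ to its mean by a constant times $\ell$. As $\nu$ is integer valued,
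$$\int\nu(\sigma-\sigma_l)\le\iint|\nu(y)-\nu(y')|^2\sigma(y)\sigma_l(y')\,dy\,dy'\le C\ell^2,\tag{4.2}$$
with $C$ independent of $n$ and $\gamma$.

Next let
$$\psi(u,v)=\max\{-u,\ -v,\ u+v-1,\ \epsilon(u^2+v^2-2)\}.$$
This convex function vanishes on the boundary of $\tau$ and equals $\epsilon(u^2+v^2-2)$ on $V$. If $r_j\in\partial\psi(y_j)$, and the $j$th side has length $\ell_j$ inside $V$, then
$$\psi(y_{j+1})-\psi(y_j)-\langle y_{j+1}-y_j,r_j\rangle\ge\epsilon\ell_j^2 .$$
Summing and using the Cauchy–Schwarz inequality, we obtain
$$\sum_j\langle y_{j+1}-y_j,r_j\rangle\le-\epsilon\ell^2/n.\tag{4.3}$$

Set $A=B+(Cn/\epsilon)\,\partial\psi$. Property (i) follows from (4.1)–(4.3). For (ii), take $d_k=Sc_k+(Cn/\epsilon)t_k$, where $t_0=(0,-1)$, $t_1=(1,1)$ and $t_2=(-1,0)$. Each $t_k$ is normal to $[a_k,a_{k+1}]$ and is a subgradient of $\psi$ all along that side. The sum in (ii) equals $-2+5-2=1$.

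*Proof of part* (a). Fix $\delta\in(0,1/4)$, and put $R=6/\delta$ and $\delta'=\delta/(1+R)$. On $\tau\setminus\{0\}$ use the coordinates $s=u+v$ and $\theta=v/s$. Choose smooth nondecreasing functions $\chi,\zeta_0,\zeta_1$ that rise from $0$ to $1$ on $[1/3,2/3]$, $[\delta/2,\delta]$ and $[1-\delta',1-\delta'/2]$, respectively, and are constant on either side of these intervals. Define smooth $1$-forms on $\tau$ by
$$\beta_l=\zeta_l(s)\chi'(\theta)\,d\theta,\qquad l=0,1 .$$
Then $d\beta_l=\sigma_l\,du\wedge dv$, where $\sigma_0,\sigma_1$ are densities of the kind required in Proposition 3. Let $A$ be the corresponding operator. By Green's formula, the right side in (i) equals $\oint_\gamma\beta_l$.

Let $N=n^3$. For $x=(\xi_1,\dots,\xi_N)$ and $1\le i\le N-1$, put
$$P_ix=(\xi_i,\xi_{i+1}),\qquad h_i(x)=\xi_i+\xi_{i+1}-R\sum_{k\ne i,i+1}\xi_k .$$
Let $M=\max\{0,h_1,\dots,h_{N-1}\}$ and $K=\operatorname{conv}\{0,e_1,\dots,e_N\}$. Note that $P_iK\subset\tau$. Define
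$$T=N_K+\partial\big(\tfrac12M^2\big)+\alpha\sum_{i=1}^{N-1}P_i^{\mathsf T}AP_i,\qquad\alpha=\frac{8(1-4\delta)^2}{(n+1)^2}.$$
By the sum theorem, $T$ is maximal monotone. We claim that it is $n$-cyclically monotone once $n$ is sufficiently large in terms of $\delta$.

Let $z_1,\dots,z_n\in G(T)$, and let $\gamma\subset K$ be the closed polygon with vertices $x_1,\dots,x_n$. The part of $x_j^*$ coming from $\partial(\frac12M^2)$ has the form $M(x_j)l_j$ with $l_j\in\partial M(x_j)$. Since $M$ is sublinear, $\langle\cdot,l_j\rangle\le M$, with equality at $x_j$. Put
$$D_j=\tfrac12M(x_{j+1})^2+\tfrac12M(x_j)^2-M(x_j)\langle x_{j+1},l_j\rangle,\qquad D=\sum_jD_j .$$
The contribution of $\partial(\frac12M^2)$ to $\Gamma$ is $-D$, and that of $N_K$ is nonpositive. Hence
$$\Gamma(z_1,\dots,z_n)\le-D+\alpha I_l\quad(l=0,1),\qquad I_l=\sum_i\oint_{P_i\gamma}\beta_l.\tag{4.4}$$

Let $t=\max\{0,\langle x_{j+1},l_j\rangle\}$, so that $t\le M(x_{j+1})$. Then
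$$2D_j\ge(M(x_{j+1})-M(x_j))^2,\qquad2D_j\ge(M(x_j)-t)^2.\tag{4.5}$$
On the side $[x_j,x_{j+1}]$, the function $M$ lies between $\min\{M(x_j),t\}$ and $\max\{M(x_j),M(x_{j+1})\}$. Consequently
$$|M-M(x_j)|\le\sqrt{2D_j}\quad\text{on }[x_j,x_{j+1}].\tag{4.6}$$

*Case 1: $M>\delta$ everywhere on $\gamma$.* The relatively open sets $O_i=\{x\in K\mid h_i(x)>\delta\}$ cover $\gamma$. On $O_i$ we have $\xi_i+\xi_{i+1}>\delta$, while the remaining coordinates have sum less than $\delta/6$.

The form $\beta_0$ vanishes unless both $u$ and $v$ exceed $\delta/6$. So on $O_i$, the sum of the pullbacks of $\beta_0$ by all the $P_k$ is the differential of
$$\Theta(x)=i+\chi(\theta(P_ix)).$$
The sets $O_i$ and $O_k$ are disjoint when $|i-k|\ge2$. On $O_i\cap O_{i+1}$ we have $\theta(P_ix)>5/6$ and $\theta(P_{i+1}x)<1/6$, so both definitions give $\Theta=i+1$. Thus $\Theta$ is single valued on $\bigcup O_i$. It follows that $I_0=0$, and $\Gamma\le0$ by (4.4).

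*Case 2: $M\le\delta$ somewhere on $\gamma$.* We have $\sum_i|P_i(x-x')|\le4$ for $x,x'\in K$. Hence $I_1\le C_2n$, where $C_2$ depends only on $\delta$. If $D\ge C_2n\alpha$, then $\Gamma\le0$ by (4.4). Otherwise $\sqrt{2D_j}\le\sqrt{2C_2n\alpha}\le\delta$ for every $j$, provided $n$ is large in terms of $\delta$. By (4.6), on each side $M$ then stays within $\delta$ of its initial value.

Call a side *active* if, for some $i$, it contains a point $x$ such that $P_ix$ satisfies $s>1-\delta'$ and $1/3<\theta<2/3$. The other sides contribute nothing to $I_1$. At such a point $h_i(x)\ge1-\delta$. An active side therefore starts at a vertex where $M\ge1-2\delta$, and $M>0$ all along it.

The index $i$ is determined by the side. For suppose two of its points served for different indices. Their midpoint would have three coordinates exceeding $1/7$. Every $h_k$ would then be at most $1-R/7<0$ there, contradicting $M>0$.

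Since $\theta\circ P_i$ is monotone along a segment, each active side contributes at most $1$ to $I_1$. Thus $I_1\le W$, where $W$ is the number of active sides. We may assume $W\ge1$.

Some vertex has $M\le2\delta$. Follow the polygon from this vertex to the initial vertex of the first active side, and from the initial vertex of the last active side back to it. These two paths contain at most $n+1-W$ sides in all, and the changes of $M$ over those sides have absolute sum at least $2(1-4\delta)$. By (4.5) and the Cauchy–Schwarz inequality,
$$D\ge\frac{2(1-4\delta)^2}{n+1-W}\ge\frac{8(1-4\delta)^2}{(n+1)^2}\,W=\alpha W .$$
Again $\Gamma\le0$ by (4.4), and the claim is proved.

It remains to exhibit a long cycle. Take $x_0=0$ and $x_i=e_i$ for $1\le i\le N$. Regarding the linear forms $h_i$ as vectors, set
$$x_i^*=\eta_i+\alpha\sum_{k=1}^{N-1}P_k^{\mathsf T}d_{ik},\qquad0\le i\le N .$$
Here $\eta_0=0$, $\eta_i=h_i$ for $1\le i<N$, and $\eta_N=h_{N-1}$. Also $d_{ik}=d_{i-k+1}$ if $|i-k|\le1$, and $d_{ik}=d_0$ otherwise. Then $z_i=(x_i,x_i^*)\in G(T)$.

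Each $P_k$ maps the closed polygon with vertices $x_0,\dots,x_N$ once around the boundary of $\tau$, so by (ii) it contributes $\alpha$ to $\Gamma$. The vectors $\eta_i$ contribute only at the last step, where they give $-1$. Finally, $P_ke_i\ne0$ for at most two values of $k$. Therefore
$$\Gamma(z_0,\dots,z_N)=\alpha(N-1)-1,\qquad q(z_i-z_0)\le1+4C_1n\alpha .$$
If $T$ has a $\lambda$-potential at $z_0$, then Proposition 1, applied after translation, gives
$$\lambda-1\ge\frac{\alpha(N-1)-1}{N(1+4C_1n\alpha)}=\frac{8(1-4\delta)^2}{n^2}\,\big(1+O(1/n)\big).$$
The implied constant depends only on $\delta$. Choosing $\delta$ with $8(1-4\delta)^2>8-\varepsilon$ completes the proof.

REMARK. The operator in Theorem C(a) cannot be replaced by a linear or positively homogeneous one, based at the origin. Suppose that $G(T)$ is a cone containing $0$ and that $T$ is $n$-cyclically monotone. Put $t_j=\sin(j\pi/n)$, apply the cyclic inequality to the points $t_jz_{i+j}$ for $0\le j<n$, and sum over $i$. Since $\sum t_jt_{j+1}=\cos(\pi/n)\sum t_j^2$, one obtains (2.2) with
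$$\lambda=\sec(\pi/n)=1+\frac{\pi^2}{2n^2}+O(n^{-4}),$$
and $\pi^2/2<8$. This value is attained by the rotation through $\pi/n$, as one sees by taking for the $x_i$ the vertices of a regular $2n$-gon centered at $0$. In particular, $\lambda_3=2$ is exactly optimal in Theorem A. For $n\ge4$, only the asymptotic optimality of $\lambda_n$ is asserted.
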